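\documentclass[11pt,letterpaper]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Cy}{\mathcal{C}}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\title{A Sharp Existence Criterion for the Softmax Cahn--Hilliard\\ Segmentation Flow in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
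\maketitle

\begin{abstract}
The softmax Cahn--Hilliard model separates adjacent image regions by a mixed $L^2$--$H^{-1}$ gradient flow. Li, Sun, Song, and Guo proved that, in a planar $C^2$ domain, this flow has a unique weak solution for every initial datum in $L^2$. Their bound on the cubic term is unavailable for volumetric images. We determine exactly which data admit a weak solution, in bounded Lipschitz domains of any dimension $d$ and for potentials of any power growth $p>2$. A datum in $L^2$ is admissible if and only if the energy is integrable along its heat flow near time zero. The solution is then global and unique, obeys a two-sided estimate, and depends continuously on the datum. All $L^2$ data are admissible precisely when $p\le 2+4/d$, so the planar theorem is a borderline case. For the quartic potential in three dimensions, the thresholds are $L^{12/5}$ and $H^{1/4}$. Both endpoints are admissible, and below them generic data admit no weak solution on any time interval. The proof treats the fourth-order term as a forcing in a porous medium equation, for which we establish a global Calder\'on--Zygmund estimate.
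\end{abstract}

\section{Introduction}

Variational methods describe the segmentation of an image as the minimization of an energy that balances region fitting against interface regularity~\cite{MS,CV}. When the interface term is the Cahn--Hilliard energy~\cite{CH}, as in the inpainting model of~\cite{BEG}, one is led to nonlinear parabolic equations of fourth order. These equations have no maximum principle, and their analysis is sensitive to the space dimension. This matters in medical imaging, where the data are often volumetric.

Li, Sun, Song, and Guo~\cite{LSSG} recently coupled a softmax fitting term to the Cahn--Hilliard energy and evolved the phase fields with the mobility $1-\Delta$. Their main analytical result~\cite[Theorems 3.9 and 3.10]{LSSG} concerns a bounded $C^2$ domain in $\R^2$ and a quartic potential. For each initial datum in $L^2$, it gives a unique solution in the variational class
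\begin{equation}\label{eq:class}
u_a\in C([0,T];L^2(\Omega))\cap L^2(0,T;V),\qquad \partial_tu_a\in L^2(0,T;V'),
\end{equation}
where $V$ is the domain of the Neumann Laplacian. The last condition says that the chemical potential is square integrable up to the initial time.

Several theories are available for related equations. Without the fitting term, the flow is the Cahn--Hilliard/Allen--Cahn equation of Karali and Katsoulakis~\cite{KK}. Its solvability was studied in~\cite{KN} and, with noise, in~\cite{AKM}. For the Cahn--Hilliard equation with a polynomial potential, the classical Galerkin construction gives solutions for $L^2$ data~\cite{NST,Temam}, but it does not give the last condition in~\eqref{eq:class} in general. The full class~\eqref{eq:class} is reached for the cubic equation when $d\le2$; see also~\cite{AV}. In higher dimensions, maximal regularity methods treat the cubic term as a perturbation of the bi-Laplacian and reach the scaling-critical spaces $B^{d/q-1}_{q,r}$~\cite{PSW}. Bau et al.~\cite{Bau} recently obtained global well-posedness in such spaces for $d\le4$, even with noise. For $d=3$ this covers data in $H^{1/2}$. These results give sufficient conditions on the data, and they leave open when~\eqref{eq:class} holds below the critical regularity.

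We answer this question for the segmentation flow. Let $\E$ be its energy and let $e^{s\Delta}$ be the Neumann heat semigroup. For $U_0\in L^2$, in every dimension,
\begin{equation}\label{eq:criterion}
\text{a solution in the class \eqref{eq:class} exists}
\quad\Longleftrightarrow\quad
\int_0^1\E\bigl(e^{s\Delta}U_0\bigr)\dd s<\infty .
\end{equation}
The form of the criterion resembles the optimal condition of Farwig, Sohr, and Varnhorn~\cite{FSV} for local strong solutions of the Navier--Stokes equations. Their condition is scaling-critical. Condition~\eqref{eq:criterion} is supercritical for the cubic equation when $d\ge3$, and our proof uses the nonlinear term as the leading diffusion.

The contributions of the paper are the following.
\begin{itemize}
\item We prove~\eqref{eq:criterion} in all bounded Lipschitz domains, including rectangles and boxes, and for potentials of any power growth $p>2$. The size of the solution is bounded above and below by the same functional of the datum (Theorem~\ref{thm:existence}).
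\item We prove uniqueness, and we show that the solution map is a homeomorphism from the Banach space of admissible data onto the set of weak solutions (Theorem~\ref{thm:unique}).
\item We find the exact Lebesgue and Sobolev thresholds, $L^{pd/(d+2)}$ and $H^{d/2-(d+2)/p}$, with existence at the endpoints and generic nonexistence below them (Theorem~\ref{thm:threshold}). The case $d=2$, $p=4$ recovers the theorem of~\cite{LSSG}. The same statement for $d=3$ is false, and $\abs{x-x_0}^{-5/4}$ is a counterexample.
\end{itemize}

Section~\ref{sec:motivation} recalls the model and explains the approach. Section~\ref{sec:method} sets up the weak formulation and proves the two main estimates. Section~\ref{sec:analysis} treats existence and uniqueness, Section~\ref{sec:threshold} derives the thresholds, and Section~\ref{sec:conclusion} closes the paper.

\section{Motivation and Background}\label{sec:motivation}

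\subsection{The Softmax Cahn--Hilliard Flow}

Throughout, $\Omega\subset\R^d$ is a bounded Lipschitz domain, $d\ge1$, and $Q_T=\Omega\times(0,T)$. As in~\cite{LSSG}, we fix
\[
K\ge2,\qquad I,D_a\in L^\infty(\Omega),\qquad \gamma_a\in\R,\qquad \varepsilon,\beta,\lambda>0 .
\]
For $U=(u_1,\dots,u_K)$, the memberships, region averages, and fitting costs are
\[
\Phi_a=\frac{e^{\beta u_a}}{\sum_b e^{\beta u_b}},\qquad
c_a=\frac{\int_\Omega I\Phi_a\dd x}{\int_\Omega\Phi_a\dd x},\qquad
e_a=(I-c_a)^2+\gamma_aD_a .
\]
The energy is
\[
\E(U)=\sum_{a=1}^K\int_\Omega\Bigl(\frac{\varepsilon^2}{2}\abs{\nabla u_a}^2+W(u_a)+\lambda\Phi_ae_a\Bigr)\dd x .
\]
Its mixed gradient flow is
\begin{equation}\label{eq:flow}
\partial_tu_a=-(1-\Delta)\mu_a,\qquad
\mu_a=-\varepsilon^2\Delta u_a+W'(u_a)+F_a(U),\qquad U(0)=U_0,
\end{equation}
with homogeneous Neumann conditions for $u_a$ and $\mu_a$, where
$F_a(U)=\lambda\beta\Phi_a\bigl(e_a-\sum_b\Phi_be_b\bigr)$.

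We allow any potential $W\in C^2(\R)$ such that, for some $p>2$ and $c_0,C_0>0$,
\begin{equation}\label{eq:W}
c_0\abs{s}^{p-2}-C_0\le W''(s)\le C_0\bigl(1+\abs{s}^{p-2}\bigr).
\end{equation}
The potential $W(s)=\frac12s^2(s-1)^2$ of~\cite{LSSG} has $p=4$. A prime on an exponent denotes its H\"older conjugate, and we set
\[
\ell=2p-2 .
\]
Thus $W'(u)\in L^2(Q_T)$ if and only if $u\in L^\ell(Q_T)$.

\subsection{Limitations of the Planar Argument}

Testing~\eqref{eq:flow} with $u_a$ bounds the solution in $L^\infty(0,T;L^2)\cap L^2(0,T;V)$ in every dimension. To reach~\eqref{eq:class} with $p=4$, one also needs $u_a\in L^6(Q_T)$. In~\cite{LSSG} this follows from the planar inequality
\[
\norm{v}_{L^6}^6\le C\norm{v}_{H^2}^2\norm{v}_{L^2}^4 .
\]
For $d=3$ the right side becomes $C\norm{v}_{H^2}^3\norm{v}_{L^2}^3$, whose time integral is not controlled. Theorem~\ref{thm:threshold} shows that the desired bound actually fails for generic $L^2$ data.

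\subsection{Porous Medium Reformulation}

Choose $s_0\ge1$ such that $W''(s)\ge\frac{c_0}2\abs{s}^{p-2}$ for $\abs s\ge s_0$. Choose $\zeta\in C_c(\R;[0,1])$ equal to one on $[-s_0,s_0]$, and define $g$ by $g(0)=0$ and $g'(s)=\zeta(s)\abs s^{p-2}+(1-\zeta(s))W''(s)$. Then $W'-g$ is bounded and Lipschitz, and
\begin{equation}\label{eq:g}
c\abs s^{p-2}\le g'(s)\le C\abs s^{p-2},\qquad
\bigl(g(r)-g(s)\bigr)(r-s)\ge c\abs{r-s}^p .
\end{equation}
With $A=1-\Delta$ and $R_a(U)=W'(u_a)-g(u_a)+F_a(U)$, the flow reads
\begin{equation}\label{eq:reform}
\partial_tu_a+Ag(u_a)=Af_a,\qquad f_a=\varepsilon^2\Delta u_a-R_a(U).
\end{equation}
The basic estimate already gives $f_a\in L^2(Q_T)$. We therefore regard~\eqref{eq:reform} as a second-order porous medium equation with a given forcing. Two tasks remain: to transfer square integrability from $f_a$ to $g(u_a)$, and to identify the initial values for which this is possible.

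\section{Main Method}\label{sec:method}

\subsection{Weak Formulation}

We write $\norm\cdot_q$ for the norm of $L^q(\Omega)$ and $(\cdot,\cdot)$ for the integral of a product over $\Omega$. Vector fields carry the product norms. Constants $c,C>0$ depend only on $\Omega$, $W$, and the fixed parameters, and $C_T$ may also depend on $T$. None of them depends on the initial datum.

Let $A=1-\Delta$ be the self-adjoint operator on $L^2(\Omega)$ associated with the inner product of $H^1(\Omega)$, and put
\[
V=D(A),\qquad \norm v_V=\norm{Av}_2,\qquad \norm v_{V'}=\norm{A^{-1}v}_2,\qquad \norm v_*=\norm{A^{-1/2}v}_2 .
\]
The last expression is the norm of $H^1(\Omega)'$. If $\Omega$ is of class $C^2$, then $V$ is the space $H^2_N(\Omega)$ used in~\cite{LSSG}. Let $Aw_j=\rho_jw_j$, with $1=\rho_1\le\rho_2\le\cdots$, be an orthonormal eigenbasis. Let $\D$ be its linear span and let $P_s=e^{-sA}=e^{-s}e^{s\Delta}$.

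We use the following standard facts.
\begin{enumerate}[label=(P\arabic*)]
\item The semigroup $P_s$ is symmetric and positivity preserving. It has norm at most $e^{-s}$ on each $L^q$, is strongly continuous for $1\le q<\infty$, and maps $L^1$ boundedly into $L^\infty$ for $s>0$~\cite[Chapters 1 and 2]{Davies}. Consequently, $P_s$ maps $L^1$ and $V'$ boundedly into $V\cap L^\infty$, the $w_j$ are bounded, and an $L^1$ function orthogonal to $\D$ vanishes.
\item The maximal function $\mathcal Mv=\sup_{s\ge0}\abs{P_sv}$ satisfies $\norm{\mathcal Mv}_q\le C_q\norm v_q$ for $1<q<\infty$. This is Stein's maximal theorem~\cite[Chapter III]{Stein}.
\item For $x\in\Omega$ and $r>0$, the measure $\abs{B_r(x)\cap\Omega}$ is comparable to $\min\{r,1\}^d$. With $\chi=1+2/d$, the Gagliardo--Nirenberg inequality reads
\begin{equation}\label{eq:GN}
\norm v_{2\chi}^{2\chi}\le C\norm v_{H^1}^2\norm v_2^{4/d}.
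\end{equation}
\end{enumerate}
If $q\ge2$ and $h=P_sv$, then
$-\frac{\mathrm d}{\mathrm ds}\norm h_q^q=q\int_\Omega\bigl((q-1)\abs h^{q-2}\abs{\nabla h}^2+\abs h^q\bigr)\dd x$. Since $q(q-1)\ge q^2/4$, it follows that
\begin{equation}\label{eq:heat}
\int_0^\infty\norm[\big]{\abs{P_sv}^{q/2-1}P_sv}_{H^1}^2\dd s\le\norm v_q^q .
\end{equation}

\begin{definition}[Weak and generalized solutions]\label{def:weak}
Let $U_0\in L^2(\Omega)^K$. We call $U$ a \emph{weak solution} of~\eqref{eq:flow} on $[0,T]$ if~\eqref{eq:class} holds, $U(0)=U_0$, and, for each $a$ and a.e.\ $t$, we have $W'(u_a(t))\in L^1(\Omega)$ and
\begin{equation}\label{eq:weak}
\langle\partial_tu_a,v\rangle+(\mu_a,Av)=0\qquad\text{for all }v\in\D .
\end{equation}
We call $U$ a \emph{generalized solution} if $u_a\in L^2(0,T;V)\cap L^p(Q_T)$ and
\begin{equation}\label{eq:gen}
A^{-1}u_a(t)+\int_0^t\mu_a\dd t'=A^{-1}u_{a,0}\quad\text{in }L^{p'}(\Omega)\text{ for a.e.\ }t\text{ and each }a .
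\end{equation}
\end{definition}

\begin{remark}[Relation between the notions]\label{rem:notions}
By (P1), identity~\eqref{eq:weak} forces $\mu_a=-A^{-1}\partial_tu_a\in L^2(Q_T)$. It then holds for all $v\in V$. Hence our weak solutions are exactly those of~\cite[Definition 3.5]{LSSG} in the setting of that paper. Their components lie in the Banach space
\[
Y_T=\bigl\{u\in L^2(0,T;V)\cap L^\ell(Q_T):\ \partial_tu\in L^2(0,T;V')\bigr\},
\]
which embeds into $C([0,T];L^2)$ by the Lions--Magenes lemma. In particular, weak solutions are generalized solutions. Conversely, a generalized solution that belongs to $L^\ell(Q_T)^K$ has $\mu_a\in L^2(Q_T)$, and so it is a weak solution.
\end{remark}

Two auxiliary lemmas are needed. The first sharpens~\cite[Lemma 3.8]{LSSG}, where the Lipschitz constant depends on a lower bound for the softmax masses.

\begin{lemma}[Global Lipschitz bound]\label{lem:R}
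For all $U,\widetilde U\in L^2(\Omega)^K$,
\[
\norm{R(U)}_\infty\le C,\qquad \norm{R(U)-R(\widetilde U)}_2\le C\norm{U-\widetilde U}_2 .
\]
\end{lemma}

\begin{proof}
It suffices to consider $F$, which is bounded because $\abs{c_a}\le\norm I_\infty$. Put $Z=\widetilde U-U$, and let a dot denote differentiation along the segment $U+\sigma Z$. We have $\dot\Phi_a=\beta\Phi_a(z_a-\sum_b\Phi_bz_b)$, so $\abs{\dot\Phi_a}\le2\beta\Phi_a\abs Z$. The mass $m_a=\int_\Omega\Phi_a\dd x$ is positive, and $\norm{\Phi_a}_2^2\le m_a$. Therefore
\[
\abs{\dot c_a}=\frac1{m_a}\abs[\Big]{\int_\Omega(I-c_a)\dot\Phi_a\dd x}\le Cm_a^{-1/2}\norm Z_2 .
\]
Each $e_b$ occurs in $F_a$ with the factor $\Phi_b$. Hence $\abs{\dot F_a}\le C\abs Z+C\sum_b\Phi_b\abs{\dot c_b}$, and $\norm{\dot F_a}_2\le C\norm Z_2$. Integration over $\sigma\in[0,1]$ completes the proof.
\end{proof}

\begin{lemma}[Identity in the dual norm]\label{lem:identity}
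Let $J=(t_0,t_1)$ be bounded, $y\in L^p(\Omega\times J)$, $b\in L^{p'}(\Omega\times J)$, and $y_0\in L^2(\Omega)$. If $A^{-1}y(t)=A^{-1}y_0+\int_{t_0}^tb\dd t'$ for a.e.\ $t$, then
\[
\norm{y(t)}_*^2=\norm{y_0}_*^2+2\int_{t_0}^t(b,y)\dd t'\qquad\text{for a.e.\ }t\in J .
\]
\end{lemma}

\begin{proof}
For $\delta>0$, the function $v=P_\delta A^{-1}y$ lies in $W^{1,p'}(J;V)$, and $\frac{\mathrm d}{\mathrm dt}(Av,v)=2(P_\delta b,P_\delta y)$. Integrate and let $\delta\to0$, using (P1).
\end{proof}

\subsection{Energy along the Heat Flow}

Define
\[
[v]=\Bigl(\int_0^\infty\norm{P_sv}_p^p\dd s\Bigr)^{1/p},\qquad
X=\{v\in L^2(\Omega):[v]<\infty\},\qquad \norm v_X=\norm v_2+[v].
\]
By (P1) and Fatou's lemma, $[\cdot]$ is lower semicontinuous on $L^2$, so $X$ is a Banach space. The decay in (P1) gives
\begin{equation}\label{eq:X}
[v]\le\norm v_p,\qquad
c\,[v]^p\le\int_0^1\norm{e^{s\Delta}v}_p^p\dd s\le C[v]^p .
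\end{equation}
The fitting term in $\E$ is bounded, $\int_0^1\norm{\nabla e^{s\Delta}v}_2^2\dd s\le\frac12\norm v_2^2$, and $c\abs s^p-C\le W(s)\le C(1+\abs s^p)$. Thus, for $U_0\in L^2(\Omega)^K$,
\begin{equation}\label{eq:equiv}
\int_0^1\E(e^{s\Delta}U_0)\dd s<\infty\quad\Longleftrightarrow\quad U_0\in X^K .
\end{equation}

The quantity $[\cdot]$ is the heat-semigroup norm of the Besov space $B^{-2/p}_{p,p}$. The next two lemmas form a trace theorem of Lions--Peetre type~\cite{LP}. We prove them directly, which avoids identifying interpolation spaces on a Lipschitz domain.

\begin{lemma}[Trace]\label{lem:trace}
The space $Y_T$ embeds continuously into $C([0,T];X)$, and
\begin{equation}\label{eq:trace}
\sup_{0\le t\le T}[u(t)]^p\le T^{-1}\norm u_{L^p(Q_T)}^p+p\,\norm u_{L^\ell(Q_T)}^{p-1}\norm{\partial_tu}_{L^2(0,T;V')} .
\end{equation}
\end{lemma}

\begin{proof}
For $\delta>0$, the functional $\Psi_\delta(v)=\int_\delta^\infty\norm{P_sv}_p^p\dd s$ is of class $C^1$ on $V'$ by (P1). Let $u\in Y_T$ and $b=A^{-1}\partial_tu$. For a.e.\ $t$,
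\[
\frac{\mathrm d}{\mathrm dt}\Psi_\delta(u)
=p\int_\delta^\infty\bigl(\abs{P_su}^{p-2}P_su,AP_sb\bigr)\dd s
=p\int_\delta^\infty\bigl(\abs{P_su}^{p-2}P_su,P_sb\bigr)_{H^1}\dd s .
\]
Apply the Cauchy--Schwarz inequality, followed by~\eqref{eq:heat} with $q=\ell$ and with $q=2$. This bounds the absolute value of the derivative by $p\norm u_\ell^{p-1}\norm b_2$. Since $\Psi_\delta(v)\le\norm v_p^p$, we obtain
\[
\Psi_\delta(u(t))\le\norm{u(t')}_p^p+p\,\norm u_{L^\ell(Q_T)}^{p-1}\norm b_{L^2(Q_T)}
\]
for all $t$ and a.e.\ $t'$. Averaging in $t'$ and letting $\delta\to0$ gives~\eqref{eq:trace}.

Finally, reflect $u$ evenly at $0$ and $T$ and mollify in time. The resulting functions lie in $C([0,T];L^\ell)\subset C([0,T];X)$ and converge to $u$ in $Y_T$. By~\eqref{eq:trace} and the Lions--Magenes lemma, they converge uniformly in $X$.
\end{proof}

\begin{lemma}[Extension to negative times]\label{lem:extension}
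For each $v\in X$ there is $\bar v\in L^\ell(\Omega\times(-1,0))\cap H^1(-1,0;V')$ with $\bar v(-1)=0$, $\bar v(0)=v$, and
\[
\int_{-1}^0\bigl(\norm{\bar v}_\ell^\ell+\norm{\partial_t\bar v}_{V'}^2\bigr)\dd t\le C\bigl([v]^p+[v]^{p'}\bigr).
\]
\end{lemma}

\begin{proof}
We may assume $[v]>0$, and we argue by duality.

\textbf{Step 1: a pointwise bound.}
Let $\varphi$ be a finite sum of functions $\psi_j(t)w_j(x)$ with $\psi_j\in C_c^1([0,\infty))$. Since $\int_0^\infty(e^{-\rho s}-e^{-2\rho s})\frac{\mathrm ds}s=\log2$ for $\rho>0$,
\begin{equation}\label{eq:frullani}
(v,\varphi(0))\log2=\int_0^\infty\bigl(P_sv,(1-P_s)\varphi(0)\bigr)\frac{\mathrm ds}s .
\end{equation}
Put $H(t)=\mathcal M(A\varphi(t))$ and $G(t)=\mathcal M(\partial_t\varphi(t))$. Write $\varphi(0)=\varphi(\tau)-\int_0^\tau\partial_t\varphi\dd t$ and use $1-P_s=\int_0^sP_\sigma A\dd\sigma$ on the first term. For a.e.\ $x$ this gives
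\begin{equation}\label{eq:pointwise}
\abs{(1-P_s)\varphi(0)}\le sH(\tau)+2\int_0^\tau G(t)\dd t\qquad\text{for all }s,\tau>0 .
\end{equation}
The exceptional set does not depend on $s$ or $\tau$, because only finitely many $w_j$ occur.

\textbf{Step 2: choice of $\tau$.}
Let $h(x,s)=\abs{P_sv(x)}+[v]e^{-s}$, so that $\iint h^p\dd x\dd s\le C[v]^p$. For a.e.\ $x$, the function $h(x,\cdot)$ is positive, continuous, and in $L^p(0,\infty)$. Fix such an $x$ and define
\[
k(s)=\int_s^\infty h(\sigma)\frac{\mathrm d\sigma}\sigma,\qquad \tau(s)=s\,k(s)^{2-p}.
\]
Then $\tau$ is an increasing $C^1$ bijection of $(0,\infty)$, with $\tau'=k^{2-p}+(p-2)hk^{1-p}$. Set $\tilde k=k\circ\tau^{-1}$. Hardy's inequality $\norm k_{L^p(0,\infty)}\le p\norm h_{L^p(0,\infty)}$ gives
\begin{equation}\label{eq:hardy}
\int_0^\infty\tilde k^\ell\dd t=\int_0^\infty\bigl(k^p+(p-2)hk^{p-1}\bigr)\dd s\le C\int_0^\infty h^p\dd s .
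\end{equation}
Take $\tau=\tau(s)$ in~\eqref{eq:pointwise}. Use $(p-2)h\le k^{p-1}\tau'$ for the first term and Fubini's theorem for the second. We find
\[
\int_0^\infty h\,\abs{(1-P_s)\varphi(0)}\frac{\mathrm ds}s
\le\frac1{p-2}\int_0^\infty\tilde k^{p-1}H\dd t+2\int_0^\infty\tilde k\,G\dd t .
\]
Now apply H\"older's inequality in $t$, then~\eqref{eq:hardy}, then H\"older's inequality in $x$, and finally (P2). By~\eqref{eq:frullani},
\[
\abs{(v,\varphi(0))}\le C[v]^{p/2}\norm{A\varphi}_{L^2(Q_\infty)}+C[v]^{p/\ell}\norm{\partial_t\varphi}_{L^{\ell'}(Q_\infty)} .
\]

\textbf{Step 3: construction of the extension.}
By the Hahn--Banach theorem in $L^2(Q_\infty)\times L^{\ell'}(Q_\infty)$, there are $b$ and $y$ with $\norm b_{L^2(Q_\infty)}^2+\norm y_{L^\ell(Q_\infty)}^\ell\le C[v]^p$ such that
\[
(v,\varphi(0))=\int_0^\infty\bigl((b,A\varphi)-(y,\partial_t\varphi)\bigr)\dd t
\]
for all $\varphi$ as above. This says that $\partial_ty=-Ab$ in $V'$ and $y(0)=v$. The function $\bar v(t)=(1+t)y(-t)$ has the required properties, since $2p/\ell=p'$.
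\end{proof}

\subsection{A Calder\'on--Zygmund Estimate}

Let $Q=\Omega\times\R$, and let $\mathcal F$ be the set of $f\in L^{p'}(Q)$ that vanish for $t<-1$. We study the equation $\partial_tu+Ag(u)=Af$ in the form
\begin{equation}\label{eq:pme}
u=0\ \text{ for }t<-1,\qquad A^{-1}u(t)+\int_{-1}^t\bigl(g(u)-f\bigr)\dd t'=0\ \text{ for a.e.\ }t>-1 .
\end{equation}
The first lemma is the classical $H^{-1}$ theory of this equation.

\begin{lemma}[Solution operator]\label{lem:S}
For $f\in\mathcal F$, problem~\eqref{eq:pme} has a solution $u=Sf\in L^p(Q)$. On each interval $(-1,T)$, it is the only solution in $L^p(\Omega\times(-1,T))$. Moreover,
\begin{equation}\label{eq:comparison}
\iint_Q\abs{Sf-S\tilde f}^p\le C\iint_Q\abs{f-\tilde f}^{p'} .
\end{equation}
If $f\in C_c^\infty(\Omega\times(-1,\infty))$, then $u\in H^1_{\rm loc}(\R;H^1(\Omega)')$ and $g(u)\in L^2_{\rm loc}(\R;H^1(\Omega))$.
\end{lemma}

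\begin{proof}
For two solutions on $(-1,T)$, Lemma~\ref{lem:identity} and~\eqref{eq:g} give
\[
c\iint\abs{u-\tilde u}^p\le\iint(f-\tilde f)(u-\tilde u).
\]
This proves uniqueness and the estimate, with a constant independent of $T$.

For existence we use~\cite[Theorem 3.6]{Brezis}. Let $\mathcal G$ be a proper, convex, lower semicontinuous functional on a Hilbert space $\mathcal H$. For an initial value in $D(\mathcal G)$ and $b\in L^2_{\rm loc}(\mathcal H)$, that theorem gives a solution of $u'+\partial\mathcal G(u)\ni b$ with $u'\in L^2_{\rm loc}(\mathcal H)$ and $\mathcal G(u)$ locally bounded, up to the initial time. Take $\mathcal H=H^1(\Omega)'$ and $\mathcal G(u)=\int_\Omega\int_0^{u}g(s)\dd s\dd x$ on $L^p(\Omega)$, with $\mathcal G=\infty$ elsewhere. If $\xi\in\partial\mathcal G(u)$, variations in $L^p$ show that $g(u)=A^{-1}\xi\in H^1(\Omega)$. The choice $b=Af$ and $u(-1)=0$ therefore settles the case of smooth $f$, and comparison with the zero solution gives $u\in L^p(Q)$. The general case follows from~\eqref{eq:comparison} by density.
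\end{proof}

For a level $\kappa>0$, a point $z=(x,t)\in Q$, and $r>0$, define the intrinsic cylinder
\[
\Cy_r^\kappa(z)=\bigl(B_r(x)\cap\Omega\bigr)\times\bigl(t-\kappa^{2-p}r^2,\ t+\kappa^{2-p}r^2\bigr).
\]
These are the balls in $Q$ for the metric $\max\{\abs{x-x'},\kappa^{(p-2)/2}\abs{t-t'}^{1/2}\}$. By (P3), $\abs{\Cy^\kappa_{10r}(z)}\le C\abs{\Cy_r^\kappa(z)}$ for all $r$, $\kappa$, and $z$.

For small radii, the next lemma is a De Giorgi bound of the usual kind; compare~\cite{DiB}. We need it at the boundary and for every radius.

\begin{lemma}[Local boundedness]\label{lem:sup}
For each $M>0$ there is $N\ge1$, depending only on $M$, $\Omega$, and $g$, with the following property. If $f\in\mathcal F$ vanishes on $\Cy^\kappa_{2r}(z_0)$ and $u=Sf$ satisfies
\[
\iint_{\Cy^\kappa_{2r}(z_0)}\abs u^p\le M\kappa^p\abs{\Cy^\kappa_{2r}(z_0)},
\]
then $\abs u\le N\kappa$ a.e.\ on $\Cy_r^\kappa(z_0)$.
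\end{lemma}

\begin{proof}
We can approximate $f$ in $L^{p'}$ by functions in $C_c^\infty(\Omega\times(-1,\infty))$ that vanish on the cylinder. By~\eqref{eq:comparison}, after replacing $M$ with $M+1$, we may assume that $f$ is such a function. Write $z_0=(x_0,t_0)$ and $r_*=\operatorname{diam}\Omega$.

\textbf{Step 1: rescaling for $r\le r_*$.}
Replace $u$ by $\kappa^{-1}u(x_0+rx,t_0+\kappa^{2-p}r^2t)$ and $g$ by $\kappa^{1-p}g(\kappa\,\cdot)$. The constants in~\eqref{eq:g} do not change. On $\widehat\Omega=(\Omega-x_0)/r$, for a.e.\ $t\in(-4,4)$,
\begin{equation}\label{eq:rescaled}
\langle\partial_tu,v\rangle+\int_{\widehat\Omega}\bigl(\nabla g(u)\cdot\nabla v+r^2g(u)v\bigr)\dd x=0
\end{equation}
whenever $v\in H^1(\widehat\Omega)$ vanishes outside $B_2$. Rescaling~\eqref{eq:GN} gives $\norm v_{L^{2\chi}(\widehat\Omega)}\le C\norm v_{H^1(\widehat\Omega)}$, uniformly for $r\le r_*$.

\textbf{Step 2: iteration.}
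Let $k\ge1$ and set
\[
r_n=1+2^{-n},\quad k_n=k(2-2^{-n}),\quad \Cy_n=(B_{r_n}\cap\widehat\Omega)\times(-r_n^2,r_n^2),\quad J_n=\iint_{\Cy_n\cap\{u>k_n\}}u^p .
\]
Put $y=(u-k_n)_+$. By~\eqref{eq:g}, both $y$ and $y^{p/2}$ are Lipschitz functions of $g(u)$. They therefore belong to $L^2_{\rm loc}(\R;H^1)$, and $\nabla g(u)=g'(u)\nabla y$ on $\{y>0\}$. Convexity gives
\[
y(t)\bigl(u(t+\sigma)-u(t)\bigr)\le\tfrac12\bigl(y(t+\sigma)^2-y(t)^2\bigr).
\]
Multiply by a nonnegative $\psi\in C_c^\infty(\R^{d+1})$, integrate, divide by $\sigma$, and let $\sigma\to0$ from either side. The result is
$\int\langle\partial_tu,\psi y\rangle\dd t=-\frac12\iint y^2\partial_t\psi$.

Choose $\zeta\in C_c^\infty(B_{r_n}\times(-r_n^2,r_n^2))$ with $0\le\zeta\le1$, $\zeta=1$ on $\Cy_{n+1}$, and $\abs{\nabla\zeta}^2+\abs{\partial_t\zeta}\le C4^n$. Test~\eqref{eq:rescaled} with $\zeta^2y$ and drop the nonnegative zero-order term. Young's inequality gives
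\[
\operatorname*{ess\,sup}_t\int\zeta^2y^2\dd x+\iint\zeta^2g'(u)\abs{\nabla y}^2
\le C\iint\bigl(g'(u)\abs{\nabla\zeta}^2+\abs{\partial_t\zeta}\bigr)y^2\le C4^nJ_n ,
\]
because $u\ge\max\{1,y\}$ on $\{y>0\}$. Since $y^{p-2}\le Cg'(u)$, we also have $\int\norm{\zeta y^{p/2}}_{H^1}^2\dd t\le C4^nJ_n$. With $\alpha=1-1/\chi$, H\"older's inequality yields
\[
\iint_{\Cy_{n+1}}y^{p+2\alpha}
\le\int\norm{\zeta y^{p/2}}_{L^{2\chi}}^2\Bigl(\int\zeta^2y^2\dd x\Bigr)^{\alpha}\dd t
\le C(4^nJ_n)^{1+\alpha}.
\]
On $\{u>k_{n+1}\}$ we have $u\ge k$ and $y\ge2^{-n-2}u$. Hence, for some $C_*>1$,
\[
J_{n+1}\le C_*^{\,n+1}k^{-2\alpha}J_n^{1+\alpha},\qquad J_0\le CM .
\]
If $k$ is large in terms of $M$, induction gives $J_n\le C_*^{-n/\alpha}J_0$. Thus $u\le2k$ on $(B_1\cap\widehat\Omega)\times(-1,1)$. The same argument applies to $-u$, with $-g(-s)$ in place of $g(s)$. This proves the lemma for $r\le r_*$.

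\textbf{Step 3: large radii.}
Let $r>r_*$ and $\theta=\kappa^{2-p}r^2$, and return to the original variables. Now $f=0$ on $\Omega\times(t_0-4\theta,t_0+4\theta)$. On this time interval,
\[
\frac{\mathrm d}{\mathrm dt}\norm u_*^2=-2(g(u),u)\le-c\norm u_p^p,\qquad \norm u_*\le C\norm u_p .
\]
Since $p>2$, this implies $\norm{u(t_0-3\theta)}_*\le C\theta^{-1/(p-2)}\le C\kappa$. Integrating once more gives
\[
\int_{t_0-3\theta}^{t_0+4\theta}\norm u_p^p\dd t\le C\kappa^2 .
\]
For $z\in\Cy_r^\kappa(z_0)$, the cylinder $\Cy^\kappa_{r_*}(z)$ lies in $\Omega\times(t_0-2\theta,t_0+2\theta)$ and has measure at least $c\kappa^{2-p}$. The mean of $\abs u^p$ over it is therefore at most $C\kappa^p$. The case already proved gives $\abs u\le C\kappa$ a.e.\ on $\Cy^\kappa_{r_*/2}(z)$, and these cylinders cover $\Cy_r^\kappa(z_0)$.
\end{proof}

We now prove the main estimate. The argument follows the comparison method of Caffarelli and Peral~\cite{CP}, in the intrinsic stopping-time form of Acerbi and Mingione~\cite{AM}. Intrinsic coverings were used for the gradient of porous medium solutions in~\cite{GS}. Here the covering is applied to the level sets of $u$ itself, and the comparison function is obtained by deleting the forcing on one cylinder.

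\begin{proposition}[Calder\'on--Zygmund estimate]\label{prop:CZ}
If $f\in\mathcal F\cap L^2(Q)$, then
\begin{equation}\label{eq:CZ}
\iint_Q\abs{Sf}^\ell\le C\iint_Q\abs f^2 .
\end{equation}
If also $f_n\in\mathcal F$ and $f_n\to f$ in $L^{p'}(Q)\cap L^2(Q)$, then $Sf_n\to Sf$ in $L^\ell(Q)$.
\end{proposition}

\begin{proof}
Let $\delta\in(0,1)$, to be fixed below, and put
\[
u=Sf,\qquad \phi=\abs f^{1/(p-1)},\qquad \Gamma=\abs u^p+\delta^{-1}\phi^p\in L^1(Q),\qquad \Theta(\kappa)=\iint_{\{\abs u>\kappa\}}\abs u^p .
\]
Note that $\phi^p=\abs f^{p'}$ and $\phi^\ell=\abs f^2$.

\textbf{Step 1: covering.}
Fix $\kappa>0$. The mean of $\Gamma$ over $\Cy_r^\kappa(z)$ is continuous in $r$ and tends to zero as $r\to\infty$, uniformly in $z$. For a.e.\ $z$ with $\abs{u(z)}>\kappa$, it exceeds $\kappa^p$ for small $r$, by Lebesgue's differentiation theorem. Let $r_z$ be the largest radius at which it equals $\kappa^p$. These radii are bounded.

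Vitali's lemma gives countably many disjoint cylinders $\Cy_i=\Cy^\kappa_{r_{z_i}}(z_i)$ such that the $5\Cy_i$ cover $\{\abs u>\kappa\}$ up to a null set. Here $j\Cy_i$ has the same center and $j$ times the radius. By the choice of $r_z$,
\begin{equation}\label{eq:stop}
\iint_{\Cy_i}\Gamma=\kappa^p\abs{\Cy_i},\qquad \iint_{10\Cy_i}\Gamma\le\kappa^p\abs{10\Cy_i}.
\end{equation}

\textbf{Step 2: comparison.}
Let $u_i=S(f\mathbf 1_{Q\setminus10\Cy_i})$. By~\eqref{eq:comparison} and~\eqref{eq:stop},
\[
\iint_Q\abs{u-u_i}^p\le C\iint_{10\Cy_i}\phi^p\le C\delta\kappa^p\abs{\Cy_i}.
\]
In particular, the mean of $\abs{u_i}^p$ over $10\Cy_i$ is at most $M\kappa^p$, with $M$ independent of $\delta$, $\kappa$, $i$, and $f$. Lemma~\ref{lem:sup} gives $\abs{u_i}\le N\kappa$ on $5\Cy_i$. Hence $\abs u\le2\abs{u-u_i}$ on $5\Cy_i\cap\{\abs u>2N\kappa\}$, and
\[
\Theta(2N\kappa)\le C\delta\sum_i\kappa^p\abs{\Cy_i}.
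\]
In the first identity of~\eqref{eq:stop}, the integral of $\abs u^p$ over $\{\abs u\le\kappa/2\}$ and that of $\delta^{-1}\phi^p$ over $\{\phi\le\delta\kappa/2\}$ are each at most $\frac14\kappa^p\abs{\Cy_i}$. We absorb them and sum over the disjoint cylinders. This gives
\begin{equation}\label{eq:level}
\Theta(2N\kappa)\le C_1\delta\,\Theta(\kappa/2)+C_1\iint_{\{\phi>\delta\kappa/2\}}\phi^p\qquad\text{for all }\kappa>0,
\end{equation}
where $C_1$ and $N$ do not depend on $\delta$ or $f$.

\textbf{Step 3: integration over the levels.}
Fix $\delta$ with $C_1\delta(4N)^{p-2}\le\frac12$. Multiply~\eqref{eq:level} by $\kappa^{p-3}$ and integrate over $(\Lambda,L)$, where $0\le\Lambda<L<\infty$. Changes of variables and Fubini's theorem give
\begin{equation}\label{eq:tail}
\int_{2N\Lambda}^{2NL}\kappa^{p-3}\Theta\dd\kappa
\le\frac12\int_{\Lambda/2}^{L/2}\kappa^{p-3}\Theta\dd\kappa+C\iint_{\{\phi>\delta\Lambda/2\}}\abs f^2 .
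\end{equation}
All terms are finite, since $\Theta$ is bounded and $p>2$. Also,
\begin{equation}\label{eq:layer}
\int_\Lambda^\infty\kappa^{p-3}\Theta\dd\kappa=\frac1{p-2}\iint_Q\abs u^p\bigl(\abs u^{p-2}-\Lambda^{p-2}\bigr)_+ .
\end{equation}
Take $\Lambda=0$ in~\eqref{eq:tail}, absorb the first term on the right, and let $L\to\infty$. This proves~\eqref{eq:CZ}.

\textbf{Step 4: continuity.}
Let $\omega(\Lambda)$ be the supremum over $n$ of~\eqref{eq:layer} for $u=Sf_n$. It is finite by~\eqref{eq:CZ} and nonincreasing in $\Lambda$. Since $(f_n)$ converges in $L^2$, the last term in~\eqref{eq:tail} tends to zero as $\Lambda\to\infty$, uniformly in $n$. Hence $\omega(\infty)\le\frac12\omega(\infty)$, so $\omega(\infty)=0$. It follows that
\[
\lim_{\Lambda\to\infty}\ \sup_n\iint_{\{\abs{Sf_n}>\Lambda\}}\abs{Sf_n}^\ell=0 .
\]
By~\eqref{eq:comparison}, the truncations of $Sf_n$ at any fixed height converge to that of $Sf$ in $L^p$. As they are uniformly bounded, they also converge in $L^\ell$. These two facts give $Sf_n\to Sf$ in $L^\ell(Q)$.
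\end{proof}

\section{Theoretical Analysis}\label{sec:analysis}

\subsection{Existence of Weak Solutions}

We measure data and solutions by
\[
\mathcal K(U_0)=1+\norm{U_0}_2^2+\sum_{a=1}^K[u_{a,0}]^p,\qquad
\mathcal N_T(U)=1+\int_0^T\bigl(\norm U_V^2+\norm U_\ell^\ell+\norm{\partial_tU}_{V'}^2\bigr)\dd t .
\]

\begin{theorem}[Sharp existence criterion]\label{thm:existence}
Let $\Omega\subset\R^d$, $d\ge1$, be a bounded Lipschitz domain, let $W$ satisfy~\eqref{eq:W}, and let $U_0\in L^2(\Omega)^K$. The following statements are equivalent.
\begin{enumerate}[label=\textup{(\roman*)}]
\item System~\eqref{eq:flow} has a weak solution on $[0,T]$ for some $T>0$.
\item System~\eqref{eq:flow} has a weak solution on $[0,T]$ for every $T>0$.
\item $\int_0^1\E(e^{s\Delta}U_0)\dd s<\infty$, that is, $U_0\in X^K$.
\end{enumerate}
In this case the weak solution is unique, belongs to $C([0,T];X^K)$, and satisfies
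\begin{equation}\label{eq:twosided}
C_T^{-1}\,\mathcal K(U_0)\le\mathcal N_T(U)\le C_T\,\mathcal K(U_0).
\end{equation}
\end{theorem}

\begin{proof}
The two forms of (iii) agree by~\eqref{eq:equiv}, and (ii) clearly implies (i). Uniqueness is proved independently in Theorem~\ref{thm:unique}(a).

\textbf{Step 1: necessity.}
If $U$ is a weak solution, then $U\in Y_T^K$ by Remark~\ref{rem:notions}. Lemma~\ref{lem:trace} gives $U\in C([0,T];X^K)$, so (iii) holds. The lower bound in~\eqref{eq:twosided} follows from~\eqref{eq:trace}, Young's inequality, and the Lions--Magenes lemma.

\textbf{Step 2: Galerkin approximation.}
This step and the next are classical~\cite{Temam,LSSG} and use only $U_0\in L^2$. Fix $T>0$. Let $\Pi_m$ be the orthogonal projection onto $V_m=\operatorname{span}\{w_1,\dots,w_m\}$. We seek $U^m(t)\in V_m^K$ satisfying~\eqref{eq:weak} for $v\in V_m$, with $U^m(0)=\Pi_mU_0$. This is a locally Lipschitz system of ordinary differential equations. Testing with $u=u_a^m$ gives
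\[
\frac12\frac{\mathrm d}{\mathrm dt}\norm u_2^2+\varepsilon^2\bigl(\norm{\Delta u}_2^2+\norm{\nabla u}_2^2\bigr)+\int_\Omega\bigl(g'(u)\abs{\nabla u}^2+g(u)u\bigr)\dd x=-(R_a(U^m),Au).
\]
By~\eqref{eq:g}, the boundedness of $R$, and Young's inequality, $U^m$ exists on $[0,T]$ and
\begin{equation}\label{eq:basic}
\norm{U^m(t)}_2^2+c\int_0^t\bigl(\norm{U^m}_V^2+\norm{U^m}_p^p\bigr)\dd t'\le\norm{U_0}_2^2+Ct .
\end{equation}

\textbf{Step 3: passage to the limit.}
For each $j$, the coefficients $(u_a^m,w_j)$ are bounded in $W^{1,p'}(0,T)$. Along a diagonal subsequence, each of them converges uniformly on $[0,T]$. Since $\norm{v-\Pi_nv}_2\le\rho_{n+1}^{-1}\norm v_V$, estimate~\eqref{eq:basic} gives $U^m\to U$ in $L^2(Q_T)^K$. After a further extraction the convergence holds a.e. Consequently,
\[
\Delta u_a^m\rightharpoonup\Delta u_a\ \text{in }L^2(Q_T),\qquad
g(u_a^m)\rightharpoonup g(u_a)\ \text{in }L^{p'}(Q_T),\qquad
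R_a(U^m)\to R_a(U)\ \text{in }L^2(Q_T).
\]
Passing to the limit in the time-integrated Galerkin equations shows that $U$ is a generalized solution. It is weakly continuous in $L^2$, has $U(0)=U_0$, and satisfies~\eqref{eq:basic} for all $t$.

\textbf{Step 4: integrability of the nonlinear term.}
Assume (iii). Let $\bar u_{a,0}$ be the extension of $u_{a,0}$ from Lemma~\ref{lem:extension}, and define
\begin{equation}\label{eq:glue}
\hat u_a=\begin{cases}\bar u_{a,0},&-1<t<0,\\ u_a,&0<t<T,\end{cases}
\qquad
f_a=\begin{cases}A^{-1}\partial_t\bar u_{a,0}+g(\bar u_{a,0}),&-1<t<0,\\ \varepsilon^2\Delta u_a-R_a(U),&0<t<T,\\ 0,&\text{otherwise}.\end{cases}
\end{equation}
Lemma~\ref{lem:extension} and~\eqref{eq:basic} give $\iint_Q\abs{f_a}^2\le C_T\mathcal K(U_0)$. As $f_a$ has bounded support, it also lies in $\mathcal F$.

The function $\hat u_a\in L^p(\Omega\times(-1,T))$ satisfies~\eqref{eq:pme} on $(-1,0)$ by construction. It does so on $(0,T)$ by~\eqref{eq:gen}, because $\bar u_{a,0}(0)=u_{a,0}$. Lemma~\ref{lem:S} therefore gives $\hat u_a=Sf_a$ on $(-1,T)$, and Proposition~\ref{prop:CZ} yields
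\[
\iint_{Q_T}\abs{u_a}^\ell\le C_T\,\mathcal K(U_0).
\]

\textbf{Step 5: the time derivative.}
By Remark~\ref{rem:notions}, $U$ is a weak solution. Moreover, $\norm{\partial_tu_a}_{V'}=\norm{\mu_a}_2=\norm{g(u_a)-f_a}_2$ for a.e.\ $t\in(0,T)$. Step 4 and~\eqref{eq:basic} now give the upper bound in~\eqref{eq:twosided}. Since $T$ was arbitrary, (ii) follows.
\end{proof}

\subsection{Uniqueness and Continuous Dependence}

Part (a) below uses the dual-norm argument of~\cite{LSSG}, applied in a larger class. Part (b) gives continuity in the full norm of the solution space.

\begin{theorem}[Uniqueness and continuous dependence]\label{thm:unique}
Let $\Omega$ and $W$ be as in Theorem~\ref{thm:existence}, and let $T>0$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Any two generalized solutions satisfy
\begin{equation}\label{eq:stability}
\operatorname*{ess\,sup}_{0<t<T}\norm{U-\widetilde U}_*^2+\int_0^T\norm{U-\widetilde U}_{H^1}^2\dd t\le C_T\norm{U_0-\widetilde U_0}_*^2 .
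\end{equation}
In particular, generalized solutions and weak solutions are unique.
\item The map $U_0\mapsto U$ is a homeomorphism from $X^K$ onto the set of weak solutions, equipped with the topology of $Y_T^K$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1: stability.}
Let $Z=U-\widetilde U$ and $Z_0=U_0-\widetilde U_0$. Lemmas~\ref{lem:identity} and~\ref{lem:R} and the monotonicity of $g$ give, for a.e.\ $t$,
\[
\norm{Z(t)}_*^2+2\varepsilon^2\int_0^t\norm Z_{H^1}^2\dd t'\le\norm{Z_0}_*^2+C\int_0^t\norm Z_2^2\dd t' .
\]
Since $\norm Z_2^2\le\norm Z_*\norm Z_{H^1}$, the inequalities of Young and Gronwall prove (a).

\textbf{Step 2: strong convergence of the Laplacians.}
The map in (b) is a bijection by Theorem~\ref{thm:existence} and (a). Its inverse is continuous by Lemma~\ref{lem:trace}. Let $U_0^n\to U_0$ in $X^K$. By~\eqref{eq:twosided} and~\eqref{eq:stability}, $U^n\to U$ strongly in $L^2(0,T;H^1)$ and weakly in $L^2(0,T;V)$, and $U^n(T)\rightharpoonup U(T)$ in $L^2$. Testing~\eqref{eq:weak} with the solution gives
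\begin{equation}\label{eq:L2identity}
\frac12\norm{U(T)}_2^2+\int_0^T\Bigl(\varepsilon^2\norm{\Delta U}_2^2+\varepsilon^2\norm{\nabla U}_2^2+(g(U),AU)+(R(U),AU)\Bigr)\dd t=\frac12\norm{U_0}_2^2,
\end{equation}
where $g$ acts componentwise. The same identity holds for $U^n$. The gradient term, the term containing $R$, and the right side converge as $n\to\infty$. The first term is lower semicontinuous.

To treat the term containing $g$, put $g_k(s)=g(\max\{-k,\min\{s,k\}\})$. For $v\in V\cap L^\ell$, the quantity
\[
(g_k(v),Av)=\int_{\{\abs v<k\}}g'(v)\abs{\nabla v}^2\dd x+\int_\Omega g_k(v)v\dd x
\]
increases to $(g(v),Av)$ as $k\to\infty$. For fixed $k$, we have $g_k(U^n)\to g_k(U)$ in $L^2(Q_T)^K$. Hence
\[
\liminf_{n\to\infty}\int_0^T(g(U^n),AU^n)\dd t\ge\sup_k\int_0^T(g_k(U),AU)\dd t=\int_0^T(g(U),AU)\dd t .
\]
Comparing the identities~\eqref{eq:L2identity} gives $\limsup_n\norm{\Delta U^n}_{L^2(Q_T)}\le\norm{\Delta U}_{L^2(Q_T)}$. Thus $U^n\to U$ in $L^2(0,T;V)$.

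\textbf{Step 3: convergence in $Y_T$.}
Extend $u^n_{a,0}$ to negative times by adding to $\bar u_{a,0}$ the extension of $u_{a,0}^n-u_{a,0}$ from Lemma~\ref{lem:extension}. The added term tends to zero in $L^\ell(\Omega\times(-1,0))\cap H^1(-1,0;V')$. By Step 2 and the continuity of $g\colon L^\ell\to L^2$, the forcings defined by~\eqref{eq:glue} satisfy $f_a^n\to f_a$ in $L^2(Q)$. They are supported in $-1\le t\le T$, so they also converge in $L^{p'}(Q)$. Proposition~\ref{prop:CZ} gives $u_a^n\to u_a$ in $L^\ell(Q_T)$. Finally, $\partial_tu_a^n=A(f_a^n-g(u_a^n))$ converges to $\partial_tu_a$ in $L^2(0,T;V')$.
\end{proof}

\begin{remark}[The initial layer]\label{rem:layer}
Every $U_0\in L^2(\Omega)^K$ has a unique generalized solution, by Steps 2 and 3 of Theorem~\ref{thm:existence} and Theorem~\ref{thm:unique}(a). For a.e.\ $\tau$ we have $U(\tau)\in L^p(\Omega)^K\subset X^K$. Restarting at such times shows that $U$ is a weak solution on $[\tau,T]$ for every $\tau\in(0,T)$. Weak continuity and~\eqref{eq:basic} also give $U(t)\to U_0$ in $L^2$ as $t\to0$. Hence, when $U_0\notin X^K$, only the last condition in~\eqref{eq:class} fails, and it fails at the initial time:
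\[
\sum_a\int_0^\tau\norm{\mu_a}_2^2\dd t=\infty\qquad\text{for every }\tau\in(0,T).
\]
\end{remark}

\section{Sharp Thresholds}\label{sec:threshold}

We now express the criterion in familiar spaces. Set
\[
q_*=\frac{pd}{d+2},\qquad \sigma_*=\frac d2-\frac{d+2}p .
\]

\begin{theorem}[Lebesgue and Sobolev thresholds]\label{thm:threshold}
Let $\Omega$ and $W$ be as in Theorem~\ref{thm:existence}. If $p\le2+4/d$, every $U_0\in L^2(\Omega)^K$ has a unique global weak solution. If $p>2+4/d$, the following statements hold.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Every $U_0$ in $L^{q_*}(\Omega)^K$ or $H^{\sigma_*}(\Omega)^K$ has a unique global weak solution.
\item Let $E=L^q(\Omega)$ with $2\le q<q_*$, or $E=H^\sigma(\Omega)$ with $0\le\sigma<\sigma_*$. The data that have no weak solution on any interval $[0,T]$ form a dense $G_\delta$ subset of $E^K$.
\item Let $x_0\in\Omega$ and $(d+2)/p\le\nu<d/2$. If a component of $U_0\in L^2(\Omega)^K$ equals $\abs{x-x_0}^{-\nu}$, there is no weak solution on any interval $[0,T]$.
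\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1: embeddings into $X$.}
Let $q=\max\{2,q_*\}$ and $v\in L^q$. Apply~\eqref{eq:GN} to $\abs{P_sv}^{q/2-1}P_sv$. By (P1) and~\eqref{eq:heat},
\[
\int_0^\infty\norm{P_sv}_{q\chi}^{q\chi}\dd s\le C\norm v_q^{q\chi}.
\]
Since $q\chi\ge p$, H\"older's inequality on $\Omega\times(0,1)$ and~\eqref{eq:X} give $L^q\hookrightarrow X$. If $p\le2+4/d$, then $q=2$. Otherwise $q=q_*$, and $H^{\sigma_*}\hookrightarrow L^{q_*}$ because $1/q_*=1/2-\sigma_*/d$. Theorem~\ref{thm:existence} gives the first assertion and (a).

\textbf{Step 2: concentrated data.}
Fix $x_0\in\Omega$ and a nonzero, nonnegative $\psi\in C_c^\infty(B_1)$. For small $r$, put $\psi_r(x)=\psi((x-x_0)/r)$. There is $c_1>0$ such that
\begin{equation}\label{eq:bump}
\norm{P_s\psi_r-\psi_r}_j\le s\norm{A\psi_r}_j\le\tfrac12\norm{\psi_r}_j\qquad\text{for }0<s\le c_1r^2,\quad j\in\{1,p\}.
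\end{equation}
Hence $[\psi_r]\ge cr^{(d+2)/p}$. On the other hand, $\norm{\psi_r}_q\le Cr^{d/q}$ and $\norm{\psi_r}_{H^\sigma}\le Cr^{d/2-\sigma}$, with constants independent of $r$. For the spaces in (b), it follows that $[\psi_r]/\norm{\psi_r}_E\to\infty$ as $r\to0$.

The sets $\{U_0\in E^K:\max_a[u_{a,0}]\le n\}$ are closed, convex, and symmetric. If one of them had an interior point, it would contain a ball about the origin, which contradicts the last limit. Their union is $E^K\cap X^K$. Baire's theorem and Theorem~\ref{thm:existence} prove (b).

\textbf{Step 3: point singularities.}
Let $v=\abs{x-x_0}^{-\nu}$ and $s=c_1r^2$. By the positivity of $P_s$ and~\eqref{eq:bump} with $j=1$,
\[
\norm{P_sv}_p\norm{\psi_r}_{p'}\ge(v,P_s\psi_r)\ge r^{-\nu}\int_{B_r(x_0)}P_s\psi_r\dd x\ge\tfrac12r^{-\nu}\norm{\psi_r}_1 .
\]
Thus $\norm{P_sv}_p^p\ge cs^{(d-\nu p)/2}\ge c/s$ for small $s$. Hence $v\notin X$, which proves (c).
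\end{proof}

Table~\ref{tab:thresholds} lists the thresholds for the quartic potential. For comparison, it also shows the spaces that are critical for the scaling $u\mapsto r\,u(rx,r^4t)$ of $\partial_tu+\Delta^2u=\Delta u^3$, on which the theory in~\cite{PSW,Bau} is based. For $d\ge3$, the class~\eqref{eq:class} requires exactly half the critical number of derivatives. Since $q_*<p$, data in $L^p$, and in particular all bounded initial masks, are admissible in every dimension.

\begin{table}[htbp]
\centering
\caption{Initial data for the quartic potential ($p=4$).}
\label{tab:thresholds}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{cccc}
\hline
Dimension & Result of~\cite{LSSG} & Scaling-critical spaces & Sharp thresholds\\
\hline
$2$ & $L^2$, for $C^2$ domains & $L^2$ & all of $L^2$ is admissible\\
$3$ & -- & $L^3$, $H^{1/2}$ & $L^{12/5}$, $H^{1/4}$\\
$4$ & -- & $L^4$, $H^{1}$ & $L^{8/3}$, $H^{1/2}$\\
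$d\ge3$ & -- & $L^d$, $H^{(d-2)/2}$ & $L^{4d/(d+2)}$, $H^{(d-2)/4}$\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:conclusion}

We characterized the initial data for which the softmax Cahn--Hilliard flow has a weak solution in the variational class. In any dimension and for any power growth $p>2$, they are the $L^2$ data whose energy is integrable along the heat flow near time zero. The problem is globally well posed on this space. The planar quartic theorem of~\cite{LSSG} lies on the line $p=2+4/d$, beyond which square integrability of the datum is no longer enough. The fitting term entered the evolution only through Lemma~\ref{lem:R}, so the same space of data is obtained for any other fitting force that satisfies those two bounds.

\begin{thebibliography}{99}

\bibitem{MS} D.~Mumford and J.~Shah. Optimal approximations by piecewise smooth functions and associated variational problems. \emph{Comm. Pure Appl. Math.}, 42:577--685, 1989.

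\bibitem{CV} T.~F. Chan and L.~A. Vese. Active contours without edges. \emph{IEEE Trans. Image Process.}, 10:266--277, 2001.

\bibitem{CH} J.~W. Cahn and J.~E. Hilliard. Free energy of a nonuniform system. I. Interfacial free energy. \emph{J. Chem. Phys.}, 28:258--267, 1958.

\bibitem{BEG} A.~L. Bertozzi, S.~Esedo\=glu, and A.~Gillette. Inpainting of binary images using the Cahn--Hilliard equation. \emph{IEEE Trans. Image Process.}, 16:285--291, 2007.

\bibitem{LSSG} Z.~Li, J.~Sun, F.~Song, and Z.~Guo. A smooth phase-separation model for weak-boundary segmentation of homogeneous structures. arXiv:2607.22053, 2026.

\bibitem{KK} G.~Karali and M.~A. Katsoulakis. The role of multiple microscopic mechanisms in cluster interface evolution. \emph{J. Differential Equations}, 235:418--438, 2007.

\bibitem{KN} G.~Karali and Y.~Nagase. On the existence of solution for a Cahn--Hilliard/Allen--Cahn equation. \emph{Discrete Contin. Dyn. Syst. Ser. S}, 7:127--137, 2014.

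\bibitem{AKM} D.~C. Antonopoulou, G.~Karali, and A.~Millet. Existence and regularity of solution for a stochastic Cahn--Hilliard/Allen--Cahn equation with unbounded noise diffusion. \emph{J. Differential Equations}, 260:2383--2417, 2016.

\bibitem{NST} B.~Nicolaenko, B.~Scheurer, and R.~Temam. Some global dynamical properties of a class of pattern formation equations. \emph{Comm. Partial Differential Equations}, 14:245--297, 1989.

\bibitem{Temam} R.~Temam. \emph{Infinite-Dimensional Dynamical Systems in Mechanics and Physics}. Springer, second edition, 1997.

\bibitem{AV} A.~Agresti and M.~Veraar. The critical variational setting for stochastic evolution equations. \emph{Probab. Theory Related Fields}, 188:957--1015, 2024.

\bibitem{PSW} J.~Pr\"uss, G.~Simonett, and M.~Wilke. Critical spaces for quasilinear parabolic evolution equations and applications. \emph{J. Differential Equations}, 264:2028--2074, 2018.

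\bibitem{Bau} S.~Bau, G.~Chiusole, S.~Geiss, K.~Klioba, and T.~Werner. The stochastic Cahn--Hilliard equation in critical spaces. arXiv:2608.21014, 2026.

\bibitem{FSV} R.~Farwig, H.~Sohr, and W.~Varnhorn. On optimal initial value conditions for local strong solutions of the Navier--Stokes equations. \emph{Ann. Univ. Ferrara}, 55:89--110, 2009.

\bibitem{Davies} E.~B. Davies. \emph{Heat Kernels and Spectral Theory}. Cambridge University Press, 1989.

\bibitem{Stein} E.~M. Stein. \emph{Topics in Harmonic Analysis Related to the Littlewood--Paley Theory}. Princeton University Press, 1970.

\bibitem{LP} J.-L. Lions and J.~Peetre. Sur une classe d'espaces d'interpolation. \emph{Publ. Math. Inst. Hautes \'Etudes Sci.}, 19:5--68, 1964.

\bibitem{Brezis} H.~Brezis. \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}. North-Holland, 1973.

\bibitem{DiB} E.~DiBenedetto. \emph{Degenerate Parabolic Equations}. Springer, 1993.

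\bibitem{CP} L.~A. Caffarelli and I.~Peral. On $W^{1,p}$ estimates for elliptic equations in divergence form. \emph{Comm. Pure Appl. Math.}, 51:1--21, 1998.

\bibitem{AM} E.~Acerbi and G.~Mingione. Gradient estimates for a class of parabolic systems. \emph{Duke Math. J.}, 136:285--320, 2007.

\bibitem{GS} U.~Gianazza and S.~Schwarzacher. Self-improving property of degenerate parabolic equations of porous medium-type. \emph{Amer. J. Math.}, 141:399--446, 2019.

\end{thebibliography}

\end{document}
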